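# Unequal Small Clusters With Missing Data: A Polynomial-Time Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which clusters of a stochastic block model can be found efficiently when each pair of nodes is observed with probability $r$. We take $n^{-1+\Omega(1)}\le r\le n^{-\Omega(1)}$, a fixed background edge probability, and clusters of size $\Theta(\sqrt{n/r})$ whose edge probabilities exceed the background by at least a constant. Within this window the sizes and densities are arbitrary, and outliers are allowed. We assign to every cluster a critical observation probability, defined by an explicit Gaussian recursion. A polynomial-time algorithm that knows the model parameters exactly recovers every cluster whose critical value is at most $(1-\epsilon)r$. On the clusters whose critical value is at least $(1+\epsilon)r$, polynomials of degree $n^{\Omega(1)}$ in the observed entries do asymptotically no better than the trivial estimator, even when all other clusters are revealed. The Kesten–Stigum bound for equal clusters and the $1/e$ threshold for one hidden cluster are special cases of the formula.

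## 1 Introduction

When similarities between items come from human comparisons, only a small fraction of the pairs can be examined. Clusters must then be found in a graph whose adjacency matrix is mostly missing. The basic question is how many pairs must be observed before a given cluster can be found.

Vinayak, Oymak and Hassibi [1] studied this question for two convex programs, in a Stochastic Block Model (SBM) with unequal clusters. They identified the *effective density* of a cluster as the governing quantity. This is the product of its size, its excess edge probability and the observation probability. They also emphasized that locating the phase transition requires explicit constants. Their conditions concern particular programs and are set by the weakest cluster. We ask for the transition of each cluster separately, without fixing a program.

### 1.1 Clustering by Weighted Paths and Peeling

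Normalize effective densities so that the Kesten–Stigum (KS) bound equals 1. If all nodes lie in equal clusters above this bound, a signed count of long paths between two nodes indicates whether they share a cluster. Unequal clusters add two effects.

First, the neighborhood of a node carries information about the effective density of its cluster. We can therefore weight each node on a path by how likely it is to belong to a cluster of the desired kind.

Second, a recovered cluster can be deleted. This lowers the noise and improves the weights for the remaining clusters.

We show that optimal weighting followed by deletion, repeated until it stalls, leaves exactly the clusters on which low-degree polynomials fail, up to an arbitrarily small margin.

### 1.2 Our Contributions

All results hold in the window of Assumption 2.2.

- We define a number $\lambda_a$ for each cluster $a$. It depends on the whole distribution of effective densities.
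- Given the model parameters, we recover every cluster with $\lambda_a\le1-\epsilon$ exactly, in polynomial time and with no false outputs (Section 2.2).
- We prove that polynomials of degree $n^{\Omega(1)}$ fail on the clusters with $\lambda_a\ge1+\epsilon$ (Section 2.3).
- We compute $\lambda_a$ in closed form for equal effective densities with outliers. We also show that unequal densities allow exact recovery below the KS bound with no outliers at all (Section 3).

### 1.3 Related Work

Convex programs for partially observed graphs are analyzed in [1, 2]. Unequal clusters are treated in [3, 4, 5], and the idea of peeling appears in [3]. These guarantees do not determine the constant in the computational threshold.

Sharp constants are known in two extreme cases. For equal clusters, the KS threshold was predicted in [6]. Chin, Mossel, Sohn and Wein [7] prove weak recovery above it for a growing number of clusters, and low-degree hardness below it for up to $n^{1/2-\Omega(1)}$ clusters. Beyond $\sqrt n$ clusters the picture changes [7, 8]. For one hidden cluster, message passing reaches the $1/e$ threshold [9, 10], and Sohn and Wein [12] give a matching bound in the low-degree framework of [11].

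Our recursion is the state evolution of low-rank estimation [13], indexed by effective densities. That unequal groups make local structure informative was studied by physics methods in [14]. The link between state evolution and tree polynomials is due to Montanari and Wein [15]. Li [16] and Fu, Jones, Sohn and Wein [17] strengthen it for rank-one models.

Our lower bound uses the duality of [12]. Like [17], it builds a function-valued certificate recursively. The additional difficulty here is that the number of labels can grow polynomially. We must show that cluster identities stay hidden although effective densities are partly learned. Our algorithm builds on self-avoiding walks and color coding [18, 19].

## 2 Partially Observed Graph With Unequal Clusters

### 2.1 Model

**Definition 2.1** (Partially Observed SBM). *The $n$ nodes receive independent labels $\sigma_i\in\{0,1,\dots,K\}$ with law $\pi$. Label $0$ marks outliers, and cluster $a\ge1$ is $\{i:\sigma_i=a\}$. Given the labels, the entries $\mathbf A_{ij}=\mathbf A_{ji}$ are independent Bernoulli variables, with mean $p_a$ inside cluster $a$ and mean $q$ elsewhere. Each pair is observed independently with probability $r$. The set of observed pairs is $\Omega$.*

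Put
$$\delta_a=p_a-q,\qquad \nu=\frac r{q(1-q)},\qquad d=\sqrt{n\nu},\qquad \theta_a=d\,\pi_a\delta_a,\qquad\theta_0=0 .$$
Thus $\theta_a$ is the effective density $n\pi_ar(p_a-q)$ of [1], divided by $\sqrt{nrq(1-q)}$.

**Assumption 2.2** (Critical Window). *The numbers $q\in(0,1)$ and $M>2$ are fixed, and for all $a\ge1$,*
$$n^{-1+1/M}\le r\le n^{-1/M},\qquad \delta_a\ge 1/M,\qquad 1/M\le\theta_a\le M .$$

All other parameters may vary with $n$. Note that $\pi_a=\Theta(1/d)$. Constants below may depend on $q$, $M$ and $\epsilon$.

### 2.2 Results: Recovery in Polynomial Time

The results use the following definitions.

- A **profile** is a pair $\mathfrak p=(\Theta,\mu)$. Here $\Theta$ is the union of $\{0\}$ and a nonempty compact subset of $[1/M,M]$, and $\mu$ is a measure on $\Theta$ of mass $|\mu|\le1$.
- Let $G$ be a positive semidefinite kernel on $\Theta$, and let $h$ be a centered Gaussian process with covariance $G$. Define
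$$\ell_x=e^{h_x-G(x,x)/2},\qquad\bar\ell=\int\ell_x\,\mu(dx),\qquad \Phi(G)(x,y)=xy\,\mathbb E\,\frac{\ell_x\ell_y}{\bar\ell}. \tag{2.1}$$
- For $\lambda>0$, set $G^{(0)}=0$ and $G^{(j+1)}=\lambda\Phi(G^{(j)})$. Define
$$\lambda(\mathfrak p)=\sup\{\lambda:\ G^{(j)}(x,x)\le1\text{ for all }j\text{ and all }x\in\Theta\},$$
with $\lambda(\mathfrak p)=0$ if $\mu=0$.
- A nonempty set $U$ of clusters has the profile $\Theta_U=\{\theta_a:a\in U\cup\{0\}\}$, with $\mu_U$ placing mass $\pi_a$ at $\theta_a$ for each $a\in U\cup\{0\}$. Write $\lambda(U)$ for its value, and define
$$\lambda_a=\max_{U\ni a}\lambda(U). \tag{2.2}$$

**Theorem 1** (Recovery). *Under Assumption 2.2, fix $\epsilon\in(0,1)$. There is a randomized algorithm that takes the model parameters and the observed entries, runs in time $n^{O(1)}$, and outputs a list of sets of nodes. With probability $1-o(1)$, every set in the list is exactly a cluster, and every cluster with $\lambda_a\le1-\epsilon$ is in the list.*

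**Discussion:**

1. Since $\theta_a^2$ is proportional to $r$, the product $\lambda_ar$ does not depend on $r$. It is the critical observation probability of cluster $a$.
2. The whole partition is recovered if $\max_a\lambda_a\le1-\epsilon$.
3. The exponent of the running time depends on $q$, $M$ and $\epsilon$. We make no claim that the algorithm is practical.

### 2.3 Results: Failure of Low-Degree Polynomials

Let $U=\{a:\lambda_a\ge1+\epsilon\}$. An **estimator of degree $D$** is a random variable
$$f=\sum_{\beta\subseteq\Omega,\ |\beta|\le D}f_\beta\prod_{e\in\beta}(\mathbf A_e-q).$$
Its coefficients $f_\beta$ may be arbitrary functions of $\Omega$ and of the node sets of all clusters outside $U$.

**Theorem 2** (Failure). *Under Assumption 2.2, fix $\epsilon\in(0,1)$. There is $c=c(M)>0$ such that, for large $n$, every estimator $f$ of degree at most $n^c$ satisfies*
$$\big|\mathbb E[f\mid\sigma_1=\sigma_2=a]\big|\le2M^2\sqrt{\mathbb Ef^2}\qquad\text{for all }a\in U. \tag{2.3}$$
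*Consequently, for $X=\mathbb 1\{\sigma_1=\sigma_2\in U\}$,*
$$\mathbb E(f-X)^2\ge(1-O(1/d))\,\mathbb EX^2 .$$

**Discussion:**

1. The estimator $f=0$ has error $\mathbb EX^2$, so it is asymptotically optimal in this class.
2. Theorem 2 concerns a class of estimators. Such bounds are standard evidence of computational hardness [11, 12], but they do not rule out all polynomial-time algorithms.
3. Missing data matters for the existence of a sharp constant. When $r=1$ and $q=1/2$, a planted clique of size $c\sqrt n$ can be found in polynomial time for every $c>0$ [20].

## 3 Examples

Both examples use the monotonicity properties in Lemma 4.1.

### 3.1 Equal Effective Densities With Outliers

Suppose that $\theta_a=\theta$ for all $a\ge1$, and put $\rho=1-\pi_0$. Then
$$\lambda_a=\frac{c(\rho)^2}{\theta^2},\qquad c(\rho)^{-2}=\mathbb E\,\frac1{\rho+(1-\rho)e^{Z-1/2}},\qquad Z\sim N(0,1). \tag{3.1}$$
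The critical cluster size is therefore $c(\rho)\sqrt{nq(1-q)/r}\,/(p_a-q)$. The value $c(1)^2=1$ is the KS bound, and $c(0)^2=1/e$ is the threshold for one hidden cluster.

To prove (3.1), note that deleting clusters only decreases $\mu$, so $\lambda_a=\lambda([K])$. The recursion is scalar:
$$G\mapsto\lambda\theta^2\psi(G),\qquad\psi(G)=\mathbb E\frac{\ell^2}{1-\rho+\rho\ell}.$$
Its iterates stay at most 1 exactly when $\lambda\theta^2\le\max_{G\le1}G/\psi(G)$.

Let $m$ be the posterior mean of a Bernoulli$(\rho)$ variable in a Gaussian channel with signal-to-noise ratio $G$. Then $\rho^2\psi(G)=\mathbb Em^2$. The standard identity $\frac{d}{dG}\mathbb Em^2=\mathbb E[m^2(1-m)^2]$ gives $\psi'\le\psi$. Hence $G/\psi(G)$ increases on $[0,1]$. Finally, $\psi(1)=c(\rho)^{-2}$ by a Gaussian change of measure.

### 3.2 Unequal Effective Densities

Let $b=\max_a\theta_a$, and let $\bar\theta$ and $v$ be the mean and variance of $\mu_{[K]}$. The first iterate is $G^{(1)}(x,y)=\lambda xy$, so $h_x=\sqrt\lambda\,xZ$. Under the density $\bar\ell$, the variable $Z$ has mean $\sqrt\lambda\,\bar\theta$ and variance $1+\lambda v$. Under $\ell_b$ it has mean $\sqrt\lambda\, b$. By Cauchy–Schwarz,
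$$G^{(2)}(b,b)\ge\lambda b^2\Big(1+\frac{\lambda(b-\bar\theta)^2}{1+\lambda v}\Big).$$

Suppose that there are no outliers, that all $\theta_a$ lie in $[0.1,0.95]$, and that $\mu_{[K]}$ tends to the uniform law on this interval. At $\lambda=0.97$ the right side tends to a limit above $1.02$. Lemma 4.1(c) gives $\min_a\lambda_a=\lambda([K])$. So some cluster is recovered exactly, although every cluster is below the KS bound.

## 4 Proof of Properties of the Recursion

We use (2.1) on any compact index set with a continuous weight function $\theta$ taking values in $[0,M]$. Thus $\Phi_{\theta,\mu}(G)$ is the Gram kernel of the random variables $\theta(x)\ell_x/\sqrt{\bar\ell}$. By Jensen's inequality, each moment of $1/\bar\ell$ is bounded in terms of $|\mu|$ and $\sup_xG(x,x)$. In particular, $\Phi$ preserves continuity of kernels.

We write $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, and $e^E$ for the entrywise exponential.

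**Lemma 4.1.** *(a) $\Phi_{\theta,\mu}(G)$ is increasing in $G$ and decreasing in $\mu$. (b) $G^{(j)}$ is increasing in $j$ and in $\lambda$. (c) $\lambda(U\cup U')\ge\min\{\lambda(U),\lambda(U')\}$.*

*Proof.* The quadratic form of $\Phi(G)$ is $\mathbb E[(\sum_xc_x\theta(x)\ell_x)^2/\bar\ell]$, which decreases in $\mu$. If $G\preceq G'$, realize $h'$ as $h$ plus an independent process. Then $\ell_x=\mathbb E[\ell'_x\mid h]$, and joint convexity of $s^2/t$ gives (a). Part (b) follows by induction.

By (a) and induction, the iterates for $U\cup U'$, restricted to $\Theta_U$, are dominated by those for $U$. The same holds for $U'$, which gives (c). ∎

**Lemma 4.2.** *Fix $\kappa,m_0>0$, and let $\eta$ be small. Let $G$ and $E$ be positive semidefinite kernels with diagonals at most $1$ and $\eta$ respectively. Suppose that $m_0\le|\mu|\le1$, $\omega\le\mu$, $|\mu-\omega|\le\eta$ and $|\theta-\theta'|\le\eta$. Then*
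$$\Phi_{\theta',\omega}(G+E)\preceq(1+\kappa)^3\,\Phi_{\theta,\mu}(G)\circ e^E+E',$$
*where $E'\succeq0$ has diagonal at most $C(\kappa,m_0)\eta^2$.*

*Proof.* Let $\xi_x$ be the mean-one exponentials of an independent Gaussian process with covariance $E$. Put $\bar\ell'=\int\ell_x\xi_x\,d\omega$ and $R=(\bar\ell/\bar\ell')^{1/2}$.

For each fixed $k$, Minkowski's inequality gives $\|\bar\ell-\bar\ell'\|_k=O(\sqrt\eta)$. Since $|R-1|\le|\bar\ell-\bar\ell'|/\bar\ell'$, we also have $\|R-1\|_k=O(\sqrt\eta)$. Let $\tilde R=\min(R,1+\kappa)$, so that $0\le R-\tilde R\le(R-1)^2/\kappa$. By Hölder's inequality,
$$\frac{\theta'(x)\ell_x\xi_x}{\sqrt{\bar\ell'}}=\tilde R\,\frac{\theta(x)\ell_x\xi_x}{\sqrt{\bar\ell}}+\mathrm{err}_x,\qquad\|\mathrm{err}_x\|_2=O(\eta).$$
The first term has Gram kernel at most $(1+\kappa)^2\Phi_{\theta,\mu}(G)\circ e^E$. Now apply $(s+t)^2\le(1+\kappa)s^2+(1+1/\kappa)t^2$. ∎

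Call two profiles **$\eta$-close** if the following hold. The sets $\Theta,\Theta'$ are within Hausdorff distance $\eta$. Also, the set $\mathcal X=\{(x,x')\in\Theta\times\Theta':|x-x'|\le\eta\}$ carries a measure $\omega$ whose marginals are dominated by $\mu$ and $\mu'$ and miss at most $\eta$ of the mass of each.

**Lemma 4.3** (Stability). *For $0<\lambda'<\lambda$ there is $\eta>0$ such that, if $\lambda(\mathfrak p)>\lambda$ and $\mathfrak p'$ is $\eta$-close to $\mathfrak p$, then $\lambda(\mathfrak p')\ge\lambda'$.*

*Proof.* The first iterate shows that $|\mu|\ge\lambda/M^2$. Choose $\kappa$ with $(1+\kappa)^4\lambda'=\lambda$. Pull back to $\mathcal X$ the iterates $G^{(j)}$ of $\mathfrak p$ at $\lambda$ and the iterates $G'^{(j)}$ of $\mathfrak p'$ at $\lambda'$. Lift $\mu$ and $\mu'$ to measures on $\mathcal X$ that dominate $\omega$, using nearest points for the missing mass.

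We claim that $G'^{(j)}\preceq G^{(j)}/(1+\kappa)+E_j$ for some $E_j\succeq0$ with diagonal at most $\eta$. This holds for $j=0$. If it holds for $j$, then Lemmas 4.1 and 4.2 give
$$G'^{(j+1)}\preceq\lambda'\Phi_{\theta',\omega}(G^{(j)}+E_j)\preceq\frac{G^{(j+1)}}{1+\kappa}+\Big[\frac{G^{(j+1)}\circ(e^{E_j}-1)}{1+\kappa}+\lambda'E'\Big].$$
The bracket is positive semidefinite by the Schur product theorem. Its diagonal is at most $(e^\eta-1)/(1+\kappa)+O(\eta^2)$, which is at most $\eta$ for small $\eta$. This proves the claim. Taking also $\eta\le\kappa/(1+\kappa)$ bounds every diagonal entry of $G'^{(j)}$ by 1. ∎

## 5 Proof of Results for Recovery

A **tree polynomial** is a finite formal combination $g=\sum_Tg_TT$ of rooted trees. Put $m_x(T)=x^{|E(T)|}$. If $T$ and $T'$ have root branches $(T_i)$ and $(T'_j)$, define recursively
$$Q_x(T,T')=\sum\ \prod_{(i,j)\text{ matched}}Q(T_i,T_j')\prod_{i\text{ unmatched}}x\,m_x(T_i)\prod_{j\text{ unmatched}}x\,m_x(T'_j), \tag{5.1}$$
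where the sum is over partial matchings between the two lists, and $Q=\int Q_x\,\mu(dx)$. Extend these maps linearly in each argument, and write $Q(g)=Q(g,g)$. This number is a polynomial in the moments of $\mu$.

Theorem 1 rests on two lemmas. The first supplies the node weights.

**Lemma 5.1.** *Always $Q_x(g,g)\ge0$ when $\mu\neq0$. There are $\gamma>0$ and a finite family $\mathcal G$ of tree polynomials such that every profile with $\lambda(\mathfrak p)\le1-\epsilon$ admits $g\in\mathcal G$ with*
$$\max_{x\in\Theta}|x\,m_x(g)|\ge\sqrt{Q(g)}+3\gamma .$$

We enlarge $\mathcal G$ so that it contains $|g|=\sum_T|g_T|T$ along with each $g$.

The second lemma concerns the path statistic. Set aside a set $V_0$ of $\lfloor n/\log n\rfloor$ nodes, and put $n'=n-2|V_0|$. For a pair $u,v$, the **pool** consists of the first Poisson$(n')$ nodes outside $V_0\cup\{u,v\}$. Enough nodes exist except with superpolynomially small probability, so we analyze the statistic with an unlimited supply.

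Given a set $U$ of clusters, let
$$\mathbf B_{ij}=\frac n{n'}\cdot\frac{\mathbb 1\{ij\in\Omega\}(\mathbf A_{ij}-q)}{d\,q(1-q)}$$
if $\sigma_i,\sigma_j\in U\cup\{0\}$, and let $\mathbf B_{ij}=0$ otherwise. Conditionally on labels in $U\cup\{0\}$:

- $\mathbb E\mathbf B_{ij}$ equals $d\delta_a/n'$ inside cluster $a$, and $0$ elsewhere.
- $\mathbb E\mathbf B_{ij}^2=(1+o(1))/n'$ if the pair is not inside a cluster.
- $\mathbb E|\mathbf B_{ij}|^k=O(d^{2-k}/n)$ for each fixed $k\ge2$.

A **chain** is a path, called its spine, with two terminals and $L$ interior vertices, together with a tree $T_i$ rooted at each interior vertex. We call these trees **beads**. Define
$$F_{uv}=\frac{n'}d\sum_{\text{chains}}\ \prod_{i=1}^Lg_{T_i}\sum_{\text{embeddings}}\ \prod_{\text{edges }e}\mathbf B_e . \tag{5.2}$$
The embeddings are injective, send the terminals to $u$ and $v$, and send all other vertices into the pool. With $Q$ computed from $\mu_U$, put
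$$\Lambda_a=\theta_am_{\theta_a}(g),\qquad\Lambda_*=\max_{a\in U}|\Lambda_a|,\qquad\Lambda=\max\{\Lambda_*,\sqrt{Q(g)}+\gamma\}.$$

**Lemma 5.2.** *Let $L=2\lceil C_1\log n\rceil$, with $C_1$ a large constant. Fix $g\in\mathcal G$, a set $U$, and labels $\sigma_u,\sigma_v\in U\cup\{0\}$. Then $\mathbb EF_{uv}=\delta_a\Lambda_a^L$ if $\sigma_u=\sigma_v=a\in U$, and $\mathbb EF_{uv}=0$ otherwise. From $\mathbf B$ one can compute in polynomial time a number $\hat F_{uv}$ such that, with probability $1-O(n^{-3})$,*
$$|\hat F_{uv}-\mathbb EF_{uv}|\le d^{-1/3}\Lambda^L .$$

### 5.1 Proof of Lemma 5.1

Let $\mu\ne0$ and take $\lambda=1$. We show two statements by induction on $j$. First, $Q$ is positive semidefinite on tree polynomials of height at most $j$. Second, on the resulting Hilbert space $H_j$, the functionals $g\mapsto x\,m_x(g)$ are represented by vectors $v_x$ with Gram kernel $G^{(j+1)}$. For $j=0$ the space consists of constants, and $v_x=x/|\mu|$.

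For the inductive step, let $y$ be an isonormal Gaussian process on $H_j$, and take $h_x=y(v_x)$. Map a tree with branches $T_1,\dots,T_k$ to the Wick product of $y(T_1),\dots,y(T_k)$. Write $\hat g$ for the image of $g$.

Under the density $\ell_x$, the mean of $y(T)$ is $x\,m_x(T)$. Wick's formula and (5.1) therefore give
$$\mathbb E[\ell_x\hat g]=m_x(g),\qquad\mathbb E[\ell_x\hat g\hat g']=Q_x(g,g').$$
So $Q_x(g,g)\ge0$, and $g\mapsto\hat g$ is an isometry into $L^2(\bar\ell\,d\mathbb P)$. Its image is dense, because Gaussian polynomials are dense in $L^4(\mathbb P)$ and $\bar\ell\in L^2(\mathbb P)$. The functional $x\,m_x$ is represented by $x\ell_x/\bar\ell$, and these vectors have Gram kernel $\Phi(G^{(j+1)})$. This completes the induction.

It follows that if $\lambda(\mathfrak p)<1$, then some $g$ satisfies
$$\max_{x\in\Theta}|x\,m_x(g)|-\sqrt{Q(g)}>0. \tag{5.3}$$
When $\mu=0$, the one-vertex tree satisfies (5.3).

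Profiles form a compact space under Hausdorff convergence of $\Theta$ and weak convergence of $\mu$. A convergent sequence is eventually $\eta$-close to its limit. To see this, couple the masses within short intervals whose endpoints are null for the limit.

By Lemma 4.3, every profile in the closure of $\{\lambda(\mathfrak p)\le1-\epsilon\}$ has $\lambda(\mathfrak p)<1$. The left side of (5.3) is continuous in the profile. A finite subcover of this closure gives $\mathcal G$ and $\gamma$. ∎

### 5.2 Proof of Lemma 5.2

A **gluing** of $k$ chains identifies their first terminals, their last terminals, and possibly other vertices, but never two vertices of one chain. It produces a graph $H$. The multiplicity of an edge is the number of chains that use it.

The Poisson factorial moments express $\mathbb EF_{uv}^k$ as a sum over gluings. Each nonterminal vertex contributes a factor $n'$ and has an independent label. For $k=1$ all labels must agree, which gives the stated mean.

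The term of a gluing factors over the components of $H-\{u,v\}$. Hence the $k$th cumulant is the sum over gluings for which $H-\{u,v\}$ is connected. We show that, for any fixed $k_0$ and large enough $C_1$,
$$|\mathrm{cum}_k(F_{uv})|\le n^{o(1)}d^{1-k}\Lambda^{kL}\qquad(2\le k\le k_0). \tag{5.4}$$

Let $H^*$ be $H$ with $u$ and $v$ identified. Let $c$ be its cycle rank, and let $c_1$ be the cycle rank of its edges of multiplicity one. Put $e_3=\sum_e(\mathrm{mult}(e)-2)_+$.

#### 5.2.1 Most beads are regular

A bead is **single** if none of its vertices is glued. Two beads form a **double** if they are glued along a common rooted subtree, meet no other bead, and have both adjacent spine edges in common. The other beads are **irregular**, and $I$ is their number. We claim that
$$I=O(c+e_3+1). \tag{5.5}$$

Repeatedly delete leaves of $H$ other than $u$ and $v$. The remaining core contains every spine. Call a vertex special if it is a terminal, has core degree at least 3, or lies on an edge of multiplicity at least 3. There are $O(c+e_3+1)$ special vertices, and $H$ has bounded degree.

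Let $h_0$ bound the heights of the beads. Consider a bead whose root $x$ is at distance more than $2h_0+1$ from every special vertex. Within that distance of $x$, the core is a path. Any bead that meets ours has its root $x'$ on this path, within distance $2h_0$ of $x$, so its spine contains the path. By injectivity, that bead lies in the pendant tree at $x'$. Likewise ours lies in the pendant tree at $x$, so $x'=x$.

At most two chains pass through $x$, since they all use both core edges there. Two subtrees containing $x$ intersect in a rooted subtree. So our bead is single or part of a double, and (5.5) follows.

#### 5.2.2 Summing over the regular beads

The **skeleton** of a gluing records everything except the trees at single beads, and the trees and their rooted gluing at doubles. It determines $c$, $c_1$ and $e_3$.

There are $L^{O(I+1)}$ skeletons with $I$ irregular beads. Indeed, there are that many choices for the positions, trees and identifications of the irregular beads. The other beads form at most $I+k$ runs along the spines. Each run is either entirely single, or is determined by the partner of its first bead and a direction.

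Fix a skeleton, and sum over the omitted data *before* taking absolute values. At a root with label $a$, a single bead gives $m_{\theta_a}(g)$. A double gives $Q_{\theta_a}(g,g)+o(1)$, by (5.1).

Next, average over the labels along each run. A run of $l$ single beads acts as one edge of multiplicity one, times $\Lambda_a^l$. A run of $l$ doubles is bounded by $O(1/n)(Q(g)+o(1))^l$. For this, bound its last edge by $O(1/n)$ and average over the labels successively. By the definition of $\Lambda$, we have $Q(g)+o(1)\le\varrho\Lambda^2$ for a constant $\varrho\in[1/2,1)$.

What remains is a multigraph with $O(I+1)$ edges and the same $c$, $c_1$ and $e_3$. Apply the moment bounds for $\mathbf B$ to its edges. Those of multiplicity one must lie inside clusters, which costs $O(1/d)$ for each edge of a spanning forest of them in $H^*$. This multigraph therefore contributes at most $C^{I+1}n^{-c}d^{c_1-e_3}$. If there are $P$ doubles, the skeleton contributes at most
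$$C^{I+1}\Lambda^{kL}\varrho^P\,(d/n)^{c-k}\,d^{-(c-c_1)-e_3}. \tag{5.6}$$

#### 5.2.3 Summing over the skeletons

Suppose first that some spine has no edge of multiplicity one. Then $P\ge L-I$. Using (5.5) and $d/n\le1/d$, these skeletons contribute at most
$$\Lambda^{kL}n^k\varrho^L\sum_{c,e_3}L^{O(c+e_3+1)}d^{-c-e_3}\le n^{-k}\Lambda^{kL}$$
when $C_1$ is large.

Otherwise the spines are $k$ linearly independent cycles in $H^*$, so $c\ge k$. We claim that
$$Y:=(c-k)+(c-c_1)+e_3\ge k-1 .$$
Let $j$ be the number of edges at the terminals, and let $j_2$ of them have multiplicity at least 2. Their multiplicities sum to $2k$, so $e_3\ge2k-j-j_2$. Since $H-\{u,v\}$ is connected, we have $c\ge j-1$ and $c-c_1\ge\min(j_2,j-1)$.

If $j_2<j$, these inequalities add up to $Y\ge k-1$. If $j_2=j$, then $j\le k$, and $Y\ge(j-1)+(2k-2j)\ge k-1$.

By (5.5) and (5.6), these skeletons contribute at most $\Lambda^{kL}\sum_{Y\ge k-1}L^{O(Y+1)}d^{-Y}$. This proves (5.4).

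For even $k_0$, the central moment of order $k_0$ is therefore at most $n^{o(1)}d^{-k_0/2}\Lambda^{k_0L}$. Since $d\ge n^{1/(2M)}$, a large $k_0$ gives $|F_{uv}-\mathbb EF_{uv}|\le\frac12d^{-1/3}\Lambda^L$ with probability $1-O(n^{-3})$.

#### 5.2.4 Computing the statistic

A chain has at most $N=O(\log n)$ nonterminal vertices. Color the pool uniformly with $N$ colors. In (5.2), keep only the embeddings with distinct colors, and divide each by its probability of being kept. This probability depends only on the number of vertices and is at least $e^{-N}$.

The result is an unbiased estimate of $F_{uv}$. It is computed in polynomial time by dynamic programming over the spine position, the current node and the set of used colors.

In its second moment, each gluing of two chains acquires a factor at most $e^{2N}$. The absolute values of the original terms sum to the second moment of (5.2) for $|g|$, which is $n^{O(1)}$ by (5.4). Since $\Lambda^L\ge\gamma^L\ge n^{-O(1)}$, averaging polynomially many colorings gives $\hat F_{uv}$ by Chebyshev's inequality. ∎

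### 5.3 The Final Step

For each cluster $a$, let $\hat\theta_a$ be $d$ times its share of $V_0$ times its observed excess edge density inside $V_0$. Chernoff bounds give $\max_a|\hat\theta_a-\theta_a|=o(1)$ with probability $1-o(1)$.

Divide $[0,M+1]$ into cells of a small constant width. Call $U$ admissible if it consists of the clusters whose $\hat\theta_a$ lies in some union of cells. There are boundedly many admissible sets. They are determined by the labels and observations inside $V_0$, and (5.2) uses no pair inside $V_0$. So, with probability $1-o(1)$, the estimate of Lemma 5.2 holds for all admissible $U$, all $g\in\mathcal G$ and all pairs. We work on this event.

**Peeling Algorithm.** Start with all nodes, and repeat the following steps.

1. For each $g\in\mathcal G$, compute $\hat F$ on the remaining nodes, and let $F_{\max}$ be its largest entry. Compute $\hat Q=Q(g)+o(1)$, with $\hat Q\ge0$, from the known $\mu_{[K]}$ and the sizes and values $\hat\theta_a$ of the deleted clusters.
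2. Choose $g$ with $F_{\max}\ge(\hat Q^{1/2}+2\gamma)^L$. If there is none, or if all clusters have been deleted, stop.
3. Join $u$ and $v$ when $\hat F_{uv}\ge d^{-1/4}F_{\max}$. Output the components that contain a pair with $\hat F_{uv}\ge2d^{-1/4}F_{\max}$.
4. Delete those output components whose $\hat\theta$ lies in the same cell as that of the component attaining $F_{\max}$.

Suppose that the set $U$ of remaining clusters is admissible. The test in step 2 passes if $\Lambda_*\ge\sqrt{Q(g)}+3\gamma$, and it fails if $\Lambda_*\le\sqrt{Q(g)}+\gamma$.

When it passes, we therefore have $\Lambda=\Lambda_*$ and $F_{\max}=\Theta(\Lambda^L)$, and every error is $o(d^{-1/4}F_{\max})$. So step 3 joins only pairs within a cluster, and every output is a whole cluster.

The cluster attaining $F_{\max}$ has $|\Lambda_a|=\Lambda-o(1)$. The functions $x\,m_x(g)$ are uniformly Lipschitz, and $L=O(\log d)$. For narrow enough cells, every cluster in the same cell thus has $\Lambda_a^L\ge d^{-1/5}\Lambda^L$ and is output. Step 4 therefore deletes an entire cell, and the new set $U$ is admissible.

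The algorithm stops after boundedly many rounds. By Lemma 5.1, the final $U$ is empty or has $\lambda(U)>1-\epsilon$. By (2.2), it contains no cluster with $\lambda_a\le1-\epsilon$. This proves Theorem 1. ∎

## 6 Proof of Results for Low-Degree Polynomials

Let $U$ be as in Theorem 2, and assume that it is nonempty. It is a union of sets with value at least $1+\epsilon$, so $\lambda(U)\ge1+\epsilon$ by Lemma 4.1(c). Put $D=\lfloor n^c\rfloor$, with $c$ small.

For labels $a$ and $b$, let $\Delta_a(b)=\delta_a\mathbb 1\{a=b\}$, with $\Delta_0=0$. Let $\tilde\sigma$ record the node sets of the clusters outside $U$. Fix $a_0\in U$, and put $X_0=\Delta_{a_0}(\sigma_1)\Delta_{a_0}(\sigma_2)$.

### 6.1 The Dual Certificate

Introduce commuting variables $z_e$, one for each pair of nodes. Impose $z_e^2=0$, and set all monomials of degree above $D$ to zero. Let
$$\mathcal Z=\prod_{i<j}\big(1+z_{ij}\Delta_{\sigma_i}(\sigma_j)\big)=\exp\sum_{i<j}z_{ij}\Delta_{\sigma_i}(\sigma_j).$$

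**Lemma 6.1.** *Let $W=\sum_\alpha W_\alpha z^\alpha$ depend on the labels and on independent auxiliary randomness. Suppose that $W_\alpha=0$ whenever an edge of $\alpha$ lies inside a cluster, and that $\mathbb E[W\mathcal Z\mid\tilde\sigma]=\mathbb E[X_0\mathcal Z\mid\tilde\sigma]$. Then every estimator of degree $D$ satisfies*
$$(\mathbb EX_0f)^2\le\mathbb Ef^2\cdot\sum_\alpha\nu^{|\alpha|}\,\mathbb EW_\alpha^2 .$$

*Proof.* Put
$$\hat W=\sum_{\alpha\subseteq\Omega}W_\alpha\prod_{e\in\alpha}\frac{\mathbf A_e-q}{q(1-q)}.$$
Condition on the labels, the auxiliary randomness and $\Omega$. For $\beta\subseteq\Omega$ with $|\beta|\le D$, the mean of $\hat W\prod_{e\in\beta}(\mathbf A_e-q)$ is the coefficient of $z^\beta$ in $W\mathcal Z$. The same statement holds with $X_0$ in place of both $\hat W$ and $W$. Hence $\mathbb E\hat Wf=\mathbb EX_0f$.

The summands of $\hat W$ are orthogonal, so $\mathbb E\hat W^2=\sum_\alpha\nu^{|\alpha|}\mathbb EW_\alpha^2$. Apply Cauchy–Schwarz. ∎

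We construct $W$ by repeatedly replacing a function of one node's label with a power series in functions of the other labels.

For a Euclidean space $H$, write a formal power series on $H$ as $\Psi=\sum_k\Psi_k/k!$, with $\Psi_k$ a symmetric $k$-tensor. A vector $v$ stands for the linear function $\langle v,\cdot\rangle$. We use the Fock norm $\|\Psi\|^2=\sum_k\|\Psi_k\|^2/k!$ and three standard facts about it.

- We have $\|e^v\|^2=e^{\|v\|^2}$.
- Norms multiply for series that depend on orthogonal subspaces.
- For a standard Gaussian $y$, the series $\zeta\mapsto\mathbb E\,\phi(y+\zeta)$ has squared norm $\mathbb E\,\phi(y)^2$.

### 6.2 A Candidate on Bins

Group the clusters of $U$ by $\theta_a$ into intervals of length $D^{-8}$. This gives $m=O(D^8)$ nonempty **bins**. On bin $s$, take the probability weights $\varpi_a\propto1/\delta_a$, and define
$$\chi_s=\sum_{a\in s}\varpi_a\Delta_a,\qquad\vartheta_s=\sum_{a\in s}\varpi_a\theta_a,\qquad\varphi_a=\Delta_a-\chi_s\quad(a\in s).$$
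The function $\chi_s$ is the indicator of the bin times a constant in $(0,1]$. Also $\sum_{a\in s}\varpi_a\varphi_a=0$.

Let $\rho_s$ be the $\pi$-mass of bin $s$ if this mass is at least $D^{-16}$, and let $\rho_s=0$ otherwise. The outliers form an extra bin $0$, with $\rho_0=\pi_0$ and $\chi_0=\varphi_0=\vartheta_0=0$.

The profile with points $\vartheta_s$ and masses $\rho_s$ is $O(D^{-8})$-close to that of $U$. By Lemma 4.3, its value is at least $1+\epsilon/2$. From now on $\Phi$ refers to this profile. Its iterates at $\lambda=1+\epsilon/3$ increase to an $m\times m$ matrix $G_0$ with diagonal at most 1 and $\Phi(G_0)=G_0/\lambda$.

Put $G=G_0+D^{-9}I$, and apply Lemma 4.2 with $E=D^{-9}I$ and a small constant $\kappa$. The error $E'$ has trace $O(mD^{-18})=o(D^{-9})$. So there is a constant $\beta_0<1$ with
$$\Phi(G)\preceq\beta_0G,\qquad\Phi(G)_{ss}\le\beta_0 . \tag{6.1}$$

Let $H$ be the space with a basis of formal symbols $\chi_s$ ($s\ne0$) and $\varphi_a$ ($a\in U$). Each vector of $H$ denotes a function of a label. Give the $\chi_s$ the Gram matrix $G$. Make the $\varphi_a$ orthogonal to the $\chi_s$ and to each other, each with norm $D^{-7}$.

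Let $y$ be a standard Gaussian vector in the span of the $\chi_s$. Put $\ell_s(y)=e^{\langle\chi_s,y\rangle-\|\chi_s\|^2/2}$ and $\bar\ell=\sum_t\rho_t\ell_t$. Define the series
$$c_{s,t}(\zeta)=\mathbb E\,(\ell_s/\bar\ell)(\chi_t+y+\zeta).$$
A Gaussian change of measure gives
$$c_{s,t}(\zeta)\,e^{\langle\chi_t,\zeta\rangle}=\mathbb E\big[(\ell_s\ell_t/\bar\ell)(y)\,e^{\langle\zeta,y\rangle-\|\zeta\|^2/2}\big].$$
This identity and the third fact about the Fock norm yield
$$\sum_t\rho_t\,c_{s,t}\,e^{\chi_t}=e^{\chi_s},\qquad\vartheta_s\vartheta_{s'}\sum_t\rho_t\langle c_{s,t},c_{s',t}\rangle=\Phi(G)_{ss'} . \tag{6.2}$$

### 6.3 Correcting the Candidate

The series $c_{s,t}$ see only bins. We now correct them so that they account for individual clusters.

Fix a set of at most $D+2$ **forbidden** clusters. Draw a label $b\sim\pi$, and let $t$ be its bin. Define a weight $\omega(b)$ as follows.

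- Put $\omega(0)=1$.
- For a cluster $b$, put $\omega(b)=0$ if $b\notin U$, if $b$ is forbidden, or if $\rho_t=0$.
- On the remaining labels of bin $t$, let $\omega$ be the constant for which $\sum_{b\in t}\pi_b\omega(b)=\rho_t$.

Then $\omega\le1+O(D^{17}/d)=1+o(1)$.

Independently, draw an auxiliary cluster $a^*$ by choosing one of the $m$ bins uniformly and then using $\varpi$. Put
$$N_s=m\,\mathbb 1\{a^*\in s\}\big[\theta_{a^*}(e^{\varphi_{a^*}}-1)-\vartheta_s\varphi_{a^*}\big].$$
Define a random linear map $R$ from $H$ to series by
$$\begin{aligned}R\chi_s&=\omega(b)\,c_{s,t}\,e^{-\varphi_b}\,(\vartheta_s+N_s),\\ R\varphi_a&=\omega(b)\,c_{s,t}\,e^{-\varphi_b}\,(\theta_ae^{\varphi_a}-\vartheta_s-N_s)\qquad(a\in s),\end{aligned}$$
with $R=0$ when $\omega(b)=0$. For $\mathcal N\subseteq U$, let $H_{\mathcal N}$ be the span of all the $\chi_s$ and of the $\varphi_a$ with $a\in\mathcal N$.

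**Lemma 6.2.** *(a) Once each symbol is replaced by the function it denotes, every $v\in H$ satisfies*
$$\mathbb E[(Rv)\,e^{\Delta_b}]=d\,\mathbb E[v(b)\,e^{\Delta_b}].$$
*(b) If $|\mathcal N|\le3D$ and $v\in H_{\mathcal N}$, then $\mathbb E\|Rv\|^2\le(\beta_0+o(1))\|v\|^2$.*

*Proof.* (a) By (6.2), $\mathbb E[\omega(b)c_{s,t}e^{-\varphi_b}e^{\Delta_b}]=e^{\chi_s}$. For $v=\chi_s+\varphi_a$, both sides of (a) therefore equal $\theta_ae^{\Delta_a}$.

Since $\sum_a\varpi_a\varphi_a=0$ as a function, we have $\vartheta_s+\mathbb EN_s=\sum_{a\in s}\varpi_a\theta_ae^{\varphi_a}$. For $v=\chi_s$, both sides therefore equal $\sum_{a\in s}\varpi_a\theta_ae^{\Delta_a}$. These two kinds of vectors span $H$.

(b) Expand the exponentials, using $\|\varphi_a\|=D^{-7}$ and $|\theta_a-\vartheta_s|\le D^{-8}$. Uniformly in $b$,
$$\mathbb E_{a^*}\|e^{-\varphi_b}N_s\|^2=O(mD^{-28})=O(D^{-20}),$$
$$\|e^{-\varphi_b}(\theta_ae^{\varphi_a}-\vartheta_s)-\vartheta_s\varphi_a\|=O(D^{-8}).$$
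Also $\mathbb E\|\omega(b)c_{s,t}\|^2=O(1)$, by (6.1) and (6.2).

Let $v=\sum_sx_s\chi_s+\sum_{a\in\mathcal N}y_a\varphi_a$ be a unit vector. Since $G\succeq D^{-9}I$, we have $\sum_s|x_s|=O(D^{8.5})$. Also $\sum_a|y_a|=O(D^{7.5})$. The errors above thus contribute $O(D^{-1/2})$ to the root mean square norm of $Rv$.

Dropping the common factor $e^{-\varphi_b}$ from $\omega(b)\sum_sx_s\vartheta_sc_{s,t}$ costs a further $O(D^{-7})$. Writing $s(a)$ for the bin of $a$, what remains is
$$\omega(b)\Big[\sum_sx_s\vartheta_sc_{s,t}+\sum_ay_a\vartheta_{s(a)}c_{s(a),t}\,\varphi_a\Big].$$
By orthogonality, (6.1) and (6.2), its mean squared norm is at most
$$(1+o(1))\Big[x^T\Phi(G)x+D^{-14}\sum_ay_a^2\,\Phi(G)_{s(a)s(a)}\Big]\le\beta_0+o(1).\qquad∎$$

The last display uses both parts of (6.1). The first controls what is learned about effective densities. The second controls what is learned about cluster identities.

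### 6.4 Constructing the Certificate

We need one more bound. The product of two basis functions of $H_{\mathcal N}$ is a combination of at most three of them, with bounded coefficients. Fix such expressions. They define a multiplication map $H_{\mathcal N}\otimes H_{\mathcal N}\to H_{\mathcal N}$.

For $|\mathcal N|\le3D$, the space has dimension $O(D^8)$, and its Gram matrix has eigenvalues between $D^{-14}$ and $O(D^8)$. So multiplication, and evaluation at any label, have operator norm at most $D^{C_0}$, for an absolute constant $C_0$.

A **state** consists of disjoint sets $P$ of processed nodes and $S$ of active nodes, a set $\mathcal N\subseteq U$, and a tensor $\Gamma\in H_{\mathcal N}^{\otimes S}$. Both $\mathcal N$ and $\Gamma$ may depend on the labels and auxiliary draws of the nodes in $P$. The state represents a monomial in $z$ times the evaluation $\Gamma(\sigma_S)$. We start from $X_0$, that is, from
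$$P=\emptyset,\qquad S=\{1,2\},\qquad\mathcal N=\{a_0\},\qquad\Gamma=\Delta_{a_0}\otimes\Delta_{a_0}.$$

If $S\ne\emptyset$, we process $w=\min S$. The map $\tau(v)=\sum_{j\ne w}z_{wj}\,v(\sigma_j)$ extends to an algebra homomorphism on series:
$$\tau(\Psi)=\sum_{J\subseteq[n]\setminus\{w\}}\Psi_{|J|}(\sigma_J)\prod_{j\in J}z_{wj}. \tag{6.3}$$
In slot $w$ of $\Gamma$, replace $v(\sigma_w)$ by $d^{-1}\tau(Rv)$. Here $R$ uses $b=\sigma_w$ and a fresh $a^*$, and the forbidden clusters are those of the nodes in $P$.

The product $\mathcal Z$ depends on $\sigma_w$ only through the factor $e^{\tau(\Delta_{\sigma_w})}$. Both $v(\sigma_w)$ and $Rv$ vanish unless $\sigma_w\in U\cup\{0\}$. Hence, by Lemma 6.2(a), the replacement preserves $\mathbb E[\,\cdot\,\mathcal Z\mid\tilde\sigma]$.

Each set $J$ in (6.3) gives a new state, as follows.

- The node $w$ moves to $P$, and $\sigma_w$ and $a^*$ join $\mathcal N$ if they lie in $U$.
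- Slots for $j\in J\cap P$ are evaluated at $\sigma_j$. We call these edges $wj$ **backward**.
- Slots for $j\in J\cap S$ are multiplied into the existing slots.
- The other nodes of $J$ become active.

We discard terms with a repeated edge or with more than $D$ edges, since they are zero. Thus $|P\cup S|\le D+2$ and $|\mathcal N|\le3D$ throughout, and the process ends.

The result is $W=\sum_{\mathsf h}W_{\mathsf h}z^{\alpha(\mathsf h)}$, summed over histories $\mathsf h=(J_1,J_2,\dots)$. In a nonzero term, no two processed nodes share a cluster, because of the factor $\omega$. So $W$ satisfies the hypotheses of Lemma 6.1.

**Lemma 6.3.** *For a state, let $\mathcal C$ be the sum over all its continuations of*
$$\nu^{\#\text{further edges}}\;D^{\#\text{further backward edges}}\;\mathbb E\,W_{\mathsf h}^2,$$
*where the expectation is conditional on the labels and auxiliary draws of $P$. For large $n$, we have $\mathcal C\le d^{-2|S|}\|\Gamma\|^2$.*

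*Proof.* We use backward induction on $|P|$. If $S=\emptyset$, then $\mathcal C=\Gamma^2$. Otherwise, let $R_k\Gamma$ be the tensor obtained by applying $v\mapsto(Rv)_k$ in slot $w$.

Consider a set $J$ of size $k\le D$ with $i$ nodes in $P\cup S$. There are at most $\frac{n^{k-i}}{(k-i)!}\frac{(D+2)^i}{i!}$ such sets. The new state has $|S|-1+k-i$ active nodes, and its tensor has squared norm at most $d^{-2}D^{2C_0i}\|R_k\Gamma\|^2$.

Since $n\nu=d^2$, the induction hypothesis and the binomial theorem give
$$\mathcal C\le d^{-2|S|}\,\mathbb E\sum_{k\le D}\frac{\|R_k\Gamma\|^2}{k!}\big(1+\nu(D+2)D^{2C_0+1}\big)^k .$$
For small $c$, the last factor is $1+o(1)$, because $\nu=O(n^{-1/M})$. By Lemma 6.2(b), applied in slot $w$, the right side is at most $(\beta_0+o(1))\,d^{-2|S|}\|\Gamma\|^2$. The $o(1)$ terms are uniform over states, and $\beta_0<1$. ∎

### 6.5 The Final Step

A history is determined by its edge set $\alpha$ and its subset of backward edges, since these data allow the process to be replayed. Let $b(\mathsf h)$ count the backward edges. Then, for each $\alpha$,
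$$\sum_{\mathsf h:\,\alpha(\mathsf h)=\alpha}D^{-b(\mathsf h)}\le(1+1/D)^D\le e .$$
Cauchy–Schwarz and Lemma 6.3 now give
$$\sum_\alpha\nu^{|\alpha|}\,\mathbb EW_\alpha^2\le e\sum_{\mathsf h}\nu^{|\alpha(\mathsf h)|}D^{b(\mathsf h)}\,\mathbb EW_{\mathsf h}^2\le e\,d^{-4}\|\Delta_{a_0}\|^4\le4d^{-4},$$
because $\|\Delta_{a_0}\|^2\le1+o(1)$.

On the other hand, $\mathbb EX_0f=\theta_{a_0}^2d^{-2}\,\mathbb E[f\mid\sigma_1=\sigma_2=a_0]$. Lemma 6.1 and $\theta_{a_0}\ge1/M$ give (2.3).

Summing (2.3) with weights $\pi_a^2$ gives $|\mathbb EXf|\le2M^2\,\mathbb EX\sqrt{\mathbb Ef^2}$. Hence
$$\mathbb E(f-X)^2\ge\mathbb EX-4M^4(\mathbb EX)^2 .$$
Since $\mathbb EX^2=\mathbb EX\le\max_{a\ge1}\pi_a=O(1/d)$, Theorem 2 follows. ∎
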